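# Budget Optimization with Positive Carryover When Users Are Not Markov

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

It is easy to count how often buyers pass from one keyword to the next, and much harder to know that they do so as a Markov chain. In this paper we keep the positive carryover model of Archak, Mirrokni and Muthukrishnan, drop its Markov assumption, and ask what the counts still guarantee.

When prices are known only through the total spend on each ad, one parametric maximum flow gives the minimax campaign for every expected budget. Our main result concerns the Markov forecast itself. For any stationary policy, the conversions lost relative to full advertising are at most $1+\sqrt H$ times the forecast, where $H$ is the expected number of searches that a lost buyer still had ahead in the fitted chain. If buyers agree with that chain on all windows of at most $w$ steps, the factor is at most $1+\sqrt{H/w}$. For every $H$ and $w$ there are instances where it is at least $\frac12+\sqrt{H/w}$.

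**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; G.3 [Probability and Statistics]: Markov processes

**General Terms:** Algorithms, Economics, Theory

**Keywords:** budget optimization, carryover, correlation gap, attribution, parametric flow

## 1. INTRODUCTION

An online ad often pays off several searches after it is shown. Archak, Mirrokni and Muthukrishnan [3] capture this with a Markov model of the user. They assume *positive carryover*: more advertising can only raise the probability of each transition, other than leaving. Under this assumption a greedy algorithm finds the optimal campaign for every budget.

In their experiments, the model is estimated from the transitions of users who converted and from average prices. These statistics always define a Markov chain, whether or not anybody follows it.

EXAMPLE 1. Every buyer of a certain product searches for its category and then for a brand. An ad persuades her to search for the brand again, and without the ad she leaves. She then returns to the category for a last comparison and buys. In the fitted chain, a category search leads to a purchase or a brand search with equal probability, and a brand search leads to either kind of search with equal probability. The chain forecasts that withdrawing the ad loses one third of the conversions. In fact it loses all of them. □

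This leads to our question. *If carryover is positive but users need not be Markov, what is the best campaign that these statistics can justify, and how badly can the Markov model understate the damage of a budget cut?* We make three contributions.

- *(Problem)* We extend positive carryover to arbitrary user populations. We then ask for the best policy against all populations with given buyer transition counts and total spends. Prices may be correlated with behavior.

- *(Algorithm)* The minimax campaign is a fractional knapsack, like the baseline of [3], but it credits conversions to ads through a lexicographically optimal flow (Theorem 1). A single population is worst for all budgets, even against an advertiser who can see each user's future.

- *(Price of the Markov assumption)* For stationary policies, the largest ratio of true to forecast loss lies between $\frac12+\sqrt H$ and $1+\sqrt H$ (Theorems 2 and 3). Here $H$ is the expected remaining length of a lost journey in the fitted chain. The union bound gives only $1+H$. Agreement with the chain on windows of up to $w$ steps replaces $H$ by $H/w$ in both of our bounds.

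## 2. RELATED WORK

Chains fitted to customer journeys are also used for attribution, where a channel is scored by the conversions that the chain loses when the channel is removed [2]. Lemma 4 below bounds how far this *removal effect* can fall short of the share of converting journeys that really use the channel.

Agrawal et al. [1] study the correlation gap, which compares the worst distribution with given marginals to the product distribution. For monotone submodular functions, including the indicator of hitting a set, the gap is at most $e/(e-1)$. Chen et al. [6] take this approach to influence maximization. We instead fix the frequencies of consecutive pairs and compare with the Markov chain. The gap for hitting a set then grows with the horizon, and we determine it to within an additive $\frac12$.

Extremal probabilities under overlapping marginals have been computed by linear programming [8, 15]. The closest result is due to Wald and Globerson [15], who show that on a chain of variables the largest probability of staying in prescribed sets is a maximum flow. Our Lemmas 1 and 2 are in the same spirit, for the opposite extreme and for walks of unbounded length. We do not know of an earlier minimax budget policy for this setting, or of an earlier sharp comparison with the Markov forecast.

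A square root also limits, up to logarithmic factors, how much lifting can speed up the mixing of a Markov chain [5]. Our lower bound borrows the basic example of that literature, a walk that keeps its direction along a path [7]. Our upper bound uses special functions in the manner of Burkholder [4]. Fixing a user's journey in advance follows the live-edge idea of [13]. Minimum cuts and mixtures of two campaigns appear in broad-match bidding [9].

## 3. OUR MODEL AND PROBLEM

Let $X$ be a set of $n$ keywords. The advertising levels are $1,\dots,k$, where level 1 means no ad. As in [3], there are a begin state $x_b$, a conversion state $x_c$ and a non-conversion state $x_n$.

A *step* $(x,\ell,y)$ is a move from $x\in X\cup\{x_b\}$ to $y\in X\cup\{x_c,x_n\}$ that *needs* level $\ell$. Steps from $x_b$ need level 1. A *user* consists of:

- a *journey*, which is a finite sequence of consecutive steps from $x_b$ to $x_c$ or $x_n$;
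- prices $0=c_t(1)\le\dots\le c_t(k)$ for each keyword visit $t$ of the journey.

At visit $t$ the advertiser chooses a level $a$ and pays $c_t(a)$. If the next step needs at most $a$, the user takes it. Otherwise she leaves for good. A *buyer* is a user whose journey ends at $x_c$. A *population* is any distribution over users with finite expected journey length and finite expected total price.

EXAMPLE 2. Every instance $(\beta,\mathcal P,d)$ of [3] with positive carryover is a population. Draw the first state from $\beta$. At $x$, draw the step $(x,\ell,y)$ with $y\ne x_n$ with probability $\mathcal P_{x\ell y}-\mathcal P_{x,\ell-1,y}$, where $\mathcal P_{x0y}=0$. With the remaining probability draw $(x,1,x_n)$. Charge the prices $d(x,a)$. Positive carryover says that these differences are nonnegative, and level $a$ then moves the user to $y$ with probability $\mathcal P_{xay}$. □

Call $j=(x,a)$ with $a\ge2$ an *increment*, and let $J$ be the set of increments. For a vector $z$, write $z(S)=\sum_{j\in S}z_j$.

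DEFINITION 1. The *report* of a population is the pair $(f,D)$ given by

$$f(e)=\mathbb E\big[\mathbf 1_{\text{buyer}}\cdot\#\{\text{occurrences of step }e\}\big],\qquad D_{(x,a)}=\mathbb E\sum_{\text{visits }t\text{ to }x}\big(c_t(a)-c_t(a-1)\big).$$

Populations with a given report are *consistent* with it. □

We take the report to be exact. It determines the probability $R$ of being a buyer, which is the total count of steps leaving $x_b$. We assume that $0<R<1$ and that all $D_j>0$.

A *policy* $u$ chooses levels, possibly at random, from the observed history. Let $\mathrm{Cost}(u,\mu)$ be its expected payment under population $\mu$. Let $\mathrm{Loss}(u,\mu)$ be the probability that the user is a buyer but fails to reach $x_c$. The conversion probability is $R-\mathrm{Loss}(u,\mu)$. For a budget $V\ge0$ our problem is

$$\mathrm{Opt}(V)=\min_u\ \sup_{\mu\text{ consistent}}\mathrm{Loss}(u,\mu)\quad\text{s.t.}\quad \mathrm{Cost}(u,\mu)\le V\ \text{ for all consistent }\mu. \tag{P1}$$

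**Special Classes of Policies.** A *stationary* policy draws the level independently at each visit, from a distribution that depends only on the keyword. A *mixture* draws one stationary policy for each user. A *clairvoyant* policy, used only as a benchmark, knows the population and sees the user's whole journey and prices in advance.

## 4. CLASSIC RESULTS FOR FLOWS

**Fact 1** [10]. A nonnegative flow is a finite nonnegative combination of cycles and of paths from supply nodes to demand nodes.

**Fact 2** [14]. Consider a capacitated network with one sink and a set $J$ of sources. Let $r(S)$ be the maximum flow from $S\subseteq J$ to the sink. Then $r$ is submodular, and supplies $z\ge0$ can be routed to the sink if and only if $z(S)\le r(S)$ for all $S$.

**Fact 3** [11, 12]. Given weights $D_j>0$, call a routable $z$ with $z(J)=r(J)$ *lexicographically optimal* if its ratios $z_j/D_j$, sorted in increasing order, are lexicographically largest among all such vectors. One parametric maximum flow computation finds such a $z$. With $N$ nodes and $E\ge N$ arcs, this takes $O(NE\log N)$ arithmetic operations.

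**Fact 4.** Let $\nu(x)$ be the total $f$-count of steps leaving $x$. The *fitted chain* $\hat\mu$ starts with mass $R$ at $x_b$ and takes a step $e$ out of $x$ with probability $f(e)/\nu(x)$. It ends at $x_c$ almost surely, and its step counts are $f$.

Indeed, every state with $\nu(x)>0$ can reach $x_c$. The visit counts of the chain are therefore the unique solution of the conservation equations, and $\nu$ solves them.

In Example 2, conditioning on conversion preserves the Markov property, so the journeys of buyers are distributed exactly as $\hat\mu$.

## 5. BUDGET OPTIMIZATION WITHOUT THE MARKOV ASSUMPTION

We turn the report into a network $G$. Its nodes are $x_b$, $x_c$ and the pairs $(x,a)$ with $x\in X$ and $1\le a\le k$. We read $(x_b,1)$ as $x_b$ and $(x_c,1)$ as $x_c$. There are two kinds of arcs:

- for each step $(x,\ell,y)$ with $y\ne x_n$, an arc $(x,\ell)\to(y,1)$ of capacity $f(x,\ell,y)$;
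- for each increment, an arc $(x,a-1)\to(x,a)$ of capacity $\sum_{\ell\ge a}\sum_y f(x,\ell,y)$.

Arcs of capacity zero are deleted. Buyer journeys made of steps with $f>0$ correspond bijectively to walks from $x_b$ to $x_c$. The walk visits $(x,a)$ exactly when the journey needs level at least $a$ at some visit to $x$. The capacities are the expected arc counts of any consistent population, so they form a flow of value $R$.

Take the increments $J$ as sources and $x_c$ as the sink. We call a routable supply vector an *attribution*.

LEMMA 1 (BOUND ON LOST CONVERSIONS). *In a consistent population, the buyers whose walks visit $S\subseteq J$ have mass at most $r(S)$.*

PROOF. Keep the part of each such walk from its first visit to $S$ onward. These parts form a flow from $S$ to $x_c$ within the capacities. □

LEMMA 2 (EVERY ATTRIBUTION IS POSSIBLE). *For every attribution $z$, there is a finitely supported measure on buyer journeys with step counts $f$ that contains disjoint classes $C_j$, $j\in J$, such that $C_j$ has mass $z_j$ and all its walks visit $j$.*

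PROOF. Let $h$ be a flow that routes $z$. The capacities minus $h$ form a nonnegative flow with supply $R$ at $x_b$, demand $z_j$ at each $j$, and demand $R-z(J)\ge0$ at $x_c$. Decompose both flows by Fact 1. Join the paths that end at $j$ to the paths that start at $j$, splitting masses as needed, and call the resulting walks $C_j$. Together with the paths from $x_b$ to $x_c$, they account for all of the capacities except for finitely many weighted cycles.

While cycles remain, one of them meets a walk already built. To see this, follow a path in $G$ from $x_b$ to a remaining cycle and then around that cycle. Take the first arc that lies on a remaining cycle. It does not leave $x_b$, and the arc before it lies on a walk.

Suppose this cycle has weight $\gamma$ and this walk has mass $\omega$. Choose an integer $i\ge\gamma/\omega$, and insert $i$ turns of the cycle into a portion of the walk of mass $\gamma/i$. This removes the cycle and preserves the arc counts, the class masses and the required visits. □

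Now let $z$ be lexicographically optimal for the weights $D$. Call $\theta_j=z_j/D_j$ the *return* of increment $j$. The next property is due to Fujishige [11], and we include its short proof.

LEMMA 3 (TIGHT LEVEL SETS). *Every set $S$ of the form $\{j:\theta_j\le\lambda\}$ or $\{j:\theta_j<\lambda\}$ satisfies $z(S)=r(S)$.*

PROOF. Call $S$ tight if $z(S)=r(S)$. By submodularity, tight sets are closed under union and intersection. Since $J$ is tight, each $j$ lies in a smallest tight set $S_j$. Suppose some $i\in S_j$ has $\theta_i>\theta_j$. Moving a little supply from $i$ to $j$ is feasible by Fact 2 and is a lexicographic improvement, a contradiction. Each level set is thus the union of the sets $S_j$ of its members. □

### 5.1 Minimax BO Algorithm

To *buy* $K\subseteq J$ is to show, at each keyword $x$, the highest level $a$ for which $(x,2),\dots,(x,a)$ all lie in $K$. If $(x,2)\notin K$, this is level 1.

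**Algorithm 1** Minimax budget optimization.

1. Build $G$, and compute $z$ and $\theta$ by Fact 3.
2. If $V\ge D(J)$, buy $J$ and stop.
3. Find the return $\lambda$ with $D(\{\theta>\lambda\})\le V<D(\{\theta\ge\lambda\})$.
4. Set $q=\big(V-D(\{\theta>\lambda\})\big)/D(\{\theta=\lambda\})$.
5. For each user, buy $\{\theta\ge\lambda\}$ with probability $q$, and $\{\theta>\lambda\}$ otherwise.

Step 1 serves all budgets and takes $O(n^3k^2\log(nk))$ operations in the worst case. The sets bought grow with the budget, so the monotone selection property of [3] carries over.

THEOREM 1 (MINIMAX BO ALGORITHM). *For every $V\ge0$,*

$$\mathrm{Opt}(V)=\min\Big\{\sum_j z_j(1-q_j):\ \sum_jD_jq_j\le V,\ 0\le q_j\le1\Big\}, \tag{P2}$$

*and Algorithm 1 attains this value. Moreover, there is one consistent population $\mu^*$ under which, for every $V$, every clairvoyant policy of cost at most $V$ loses at least $\mathrm{Opt}(V)$.*

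PROOF. Fix a consistent population, and let $K$ be a set bought by the algorithm. Each user follows a prefix of her journey and is charged only for increments in $K$. Buying $K$ therefore costs at most $D(K)$. A buyer is lost only if her walk visits $J\setminus K$. By Lemmas 1 and 3, the loss is at most $r(J\setminus K)=z(J\setminus K)$.

Average over the coin in step 5. The cost is at most $V$. The loss is at most the value of the greedy solution of the fractional knapsack (P2), and that solution is optimal.

To build $\mu^*$, take the buyers from Lemma 2. For $j=(x,a)$ with $z_j>0$, each buyer in $C_j$ has a visit to $x$ that needs level at least $a$. At one such visit, set $c_t(a)-c_t(a-1)=D_j/z_j$. All other price differences of buyers are zero. The remaining mass $1-R$ consists of non-buyers who visit every keyword once and carry the spends $D_j$ with $z_j=0$. This population is consistent.

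Suppose a policy converts a fraction $q_j$ of $C_j$, and put $q_j=0$ when $z_j=0$. It pays at least $\sum_jD_jq_j$ and loses at least $\sum_jz_j(1-q_j)$. So no policy of cost at most $V$ does better than (P2), whatever it knows. □

### 5.2 Fixed Prices

The population $\mu^*$ makes an ad expensive precisely when a buyer needs it. If buyers are a small part of the traffic, ruling this out helps little, at least for mixtures.

PROPOSITION 1 (FIXED PRICES). *Suppose that level $a$ at keyword $x$ is known to cost $d(x,a)$ at every visit, and that buyers make at most a fraction $\eta<1$ of the visits to each keyword. Then there is a consistent population with these prices under which every mixture of cost at most $(1-\eta)V$ loses at least $\mathrm{Opt}(V)$.*

PROOF. Take the buyers from Lemma 2. Let non-buyers supply the remaining visits, using only steps that need level 1. For $j=(x,a)$, let $q_j$ be the probability that the mixture chooses level at least $a$ at $x$. Non-buyers never leave early, so they alone cost at least $(1-\eta)\sum_jD_jq_j$. Hence $\sum_jD_jq_j\le V$. A buyer in $C_j$ converts with probability at most $q_j$, and (P2) applies. □

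## 6. EVALUATION OF THE MARKOV FORECAST

We now compare the true loss of a policy with its loss in the fitted chain. The comparison rests on an inequality for arbitrary walks.

LEMMA 4 (HITTING INEQUALITY). *Consider a finite directed multigraph with a source that has no incoming edges and a sink that has no outgoing edges. Let $\mu$ and $\hat\mu$ be finite measures on source–sink walks with the same finite edge counts, and let $\hat\mu$ be a time-homogeneous Markov chain. Fix an edge set $F$. Let $c$ and $p$ be the masses of the walks that use $F$ under $\mu$ and $\hat\mu$, respectively. Let $T$ be the $\hat\mu$-integral of the number of visits to interior vertices after the first edge in $F$. Then*

$$c\le p+\sqrt{pT}.$$

PROOF. Let $f(e)$ and $\nu(v)$ be the common edge and vertex counts, and discard everything of count zero. If $p=0$ then no edge of $F$ remains and $c=0$. So assume $p>0$.

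Call a walk *marked* once it has used an edge of $F$. For an interior vertex $v$, let $g(v)$ be the fraction of the visits to $v$ that are marked under $\hat\mu$. At the source put $g=0$. For an edge $e$ with tail $e^-$, put $g(e)=1$ if $e\in F$, and $g(e)=g(e^-)$ otherwise.

By the Markov property, a fraction $g(e^-)$ of the $\hat\mu$-traversals of $e$ start out marked. Counting marked arrivals at an interior vertex $v$, first uses of $F$, and all marked visits gives

$$\sum_{e\text{ into }v}f(e)\big(g(e)-g(v)\big)=0,\qquad \sum_{e\in F}f(e)\big(1-g(e^-)\big)=p,\qquad \sum_{v\text{ interior}}\nu(v)g(v)=T. \tag{1}$$

In particular $c\le\sum_{e\in F}f(e)\le p+T$. This is the union bound, and it proves the lemma when $T\le p$.

Now let $L=\sqrt{T/p}>1$. Choose $M>3/2$ with

$$L=M-\tfrac12-\tfrac1{3M}.$$

Define

$$A(s)=s^3+4s^2+s,\qquad B(s)=s(s-1)^2,\qquad Q(t)=3t^2+2t.$$

*Observation 1:* For $s,t\ge0$, both $A(t)-A(s)$ and $B(t)-B(s)$ are at most $3t-Q(t)(s-t)$.

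This follows from two identities, which can be checked by expansion:

$$\begin{aligned}A(s)-A(t)-Q(t)(s-t)+3t&=(s+2t)(s-t+1)^2+2(s-t)^2,\\ B(s)-B(t)-Q(t)(s-t)+3t&=(s+2t)(s-t-1)^2.\end{aligned}$$

*Observation 2:* Put $\sigma=3M^2+2M-4$ and $\Gamma=6M^2-3M-2=6ML$. For $0\le s\le M$,

$$B(M)-A(s)\le\sigma(M-s)-\Gamma,\qquad B(M)-B(s)\le\sigma(M-s).$$

We have $\sigma=A'(M-1)$ and $\Gamma=A(M-1)+\sigma-B(M)$. The first inequality therefore says that $A$, which is convex on $[0,\infty)$, lies above its tangent at $M-1$. For the second, $B'$ is convex, so on $[0,M]$ it is at most $\max\{1,\,3M^2-4M+1\}\le\sigma$.

Follow any single source–sink walk, carrying a *height* that starts at 0. On an edge $e$, the height changes from $Mg(e^-)$ to $Mg(e)$. This is a jump to $M$ if $e\in F$, and no change otherwise. On arrival at an interior vertex $v$, the height changes from $Mg(e)$ to $Mg(v)$. The *potential* is $A(\text{height})$ while the walk is unmarked, and $B(\text{height})$ afterwards.

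The potential starts at 0 and ends nonnegative. Observation 1 bounds its increase at arrivals. Observation 2 bounds its increase on edges of $F$, and the first such edge contributes the extra term $-\Gamma$. Adding these bounds gives

$$\Gamma\,\mathbf 1\{\text{walk uses }F\}\le\sigma M\sum_{\text{uses of }e\in F}\big(1-g(e^-)\big)+M\sum_{\text{arrivals }(e,v)}\Big(3g(v)-Q\big(Mg(v)\big)\big(g(e)-g(v)\big)\Big).$$

Each term on the right depends on one edge of the walk. Its integral under $\mu$ is therefore determined by $f$, and (1) gives $\Gamma c\le\sigma Mp+3MT$. Dividing by $3M$,

$$2Lc\le\tfrac{\sigma}{3}\,p+T.$$

Finally, since $M>3/2$,

$$L^2+2L-\frac\sigma3=\frac M3-\frac1{12}-\frac1{3M}+\frac1{9M^2}>0.$$

With $T=L^2p$, we obtain $2Lc\le(2L^2+2L)p$. That is, $c\le(1+L)p$. □

### 6.1 Upper Bound

Run a stationary policy $u$ on buyers drawn from the fitted chain. Let $p(u)$ be the mass lost. This is the *forecast*. Let $H(u)$ be the expected number of keyword visits that remain in a journey, given that it is lost, with $H(u)=0$ if $p(u)=0$. Both quantities can be computed from the report. Also, $H(u)$ is at most the largest expected time to conversion from any keyword of the fitted chain.

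DEFINITION 2. A population *passes the test of order $w$* if every sequence of at most $w$ consecutive steps has the same expected count among its buyers as in the fitted chain. □

By Fact 4, every consistent population passes the test of order 1.

THEOREM 2 (PRICE OF THE MARKOV ASSUMPTION). *If $\mu$ passes the test of order $w$, then every stationary policy $u$ satisfies*

$$\mathrm{Loss}(u,\mu)\le\Big(1+\sqrt{H(u)/w}\Big)\,p(u).$$

PROOF. Draw in advance the levels that $u$ would choose at all visits, and label a step *failed* if it needs more than the level drawn. The labels are independent given the journey, with probabilities that depend only on the step. So labeled sequences of at most $w$ steps still have equal counts under $\mu$ and $\hat\mu$, and the labeled $\hat\mu$ is still Markov. A buyer is lost exactly when her journey contains a failed step.

Number the keyword visits of a journey $1,2,\dots$. Choose $\phi\in\{1,\dots,w\}$ uniformly and independently, and cut the journey at the visits congruent to $\phi$ modulo $w$. Every piece has at most $w$ steps. Regard each possible piece as a single edge from its first state to its last.

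Consider an occurrence of a sequence of $i\le w$ steps in a journey. The probability that it becomes a piece is:

- $(w-i+1)/w$, if it runs from $x_b$ to $x_c$;
- $0$, if it joins two keywords and $i<w$;
- $1/w$, in all other cases.

This probability depends only on the sequence, so the two measures have the same edge counts after cutting. The cut version of $\hat\mu$ is a time-homogeneous Markov chain, because the piece after a cut at $x$ consists of the next $w$ steps from $x$, stopped at $x_c$.

Apply Lemma 4, with $F$ the set of pieces that contain a failed step. Then $c=\mathrm{Loss}(u,\mu)$ and $p=p(u)$. Each visit after the first failed step is a cut with probability $1/w$, so $T=p(u)H(u)/w$. □

COROLLARY 1 (THE MARKOV OPTIMUM). *Let $u$ be an optimal stationary policy for budget $V$ in a positive carryover instance of [3]. Under every population with the same report, $u$ loses at most $\big(1+\sqrt{H(u)}\big)\mathrm{Opt}(V)$.*

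PROOF. The instance is a consistent population. In it, Algorithm 1 is feasible and loses at most $\mathrm{Opt}(V)$, while $u$ loses exactly $p(u)$. Hence $p(u)\le\mathrm{Opt}(V)$, and Theorem 2 applies with $w=1$. □

The corollary bounds conversions only. It does not say that $u$ stays within budget under other populations.

### 6.2 Lower Bound

THEOREM 3 (TIGHTNESS). *For every real $H\ge0$ and integer $w\ge1$, there are a population $\mu$ with two advertising levels that passes the test of order $w$, and a deterministic stationary policy $u$ with $H(u)=H$ and $p(u)>0$, such that*

$$\mathrm{Loss}(u,\mu)\ge\Big(\tfrac12+\sqrt{H/w}\Big)\,p(u).$$

PROOF. The policy never advertises. Prices and non-buyers play no role, so we describe only the buyers and rescale their mass freely. We use $c$, $p$ and $T$ as in Lemma 4, with $F$ the set of steps that need the ad.

For an integer $i\ge2$, *funnel $i$* has keywords $1,\dots,i-1$ and a unit mass of buyers. All of them follow

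$$x_b,\ 1,\ 2,\ \dots,\ i-1,\ i-1,\ \dots,\ 2,\ 1,\ x_c.$$

Only the loop at $i-1$ needs the ad, and $c=1$. Example 1 is funnel 3.

Every step has count 1, so the fitted chain is a simple random walk. Solving the first equation of (1) gives $g(v)=v/i$. Hence $p=1/i$ and $T=\sum_{v=1}^{i-1}2v/i=i-1$. Funnel 1 has one keyword, whose only step needs the ad and leads to $x_c$. The same values of $c$, $p$ and $T$ hold for it.

Put $h=H/w$, and choose $i\ge1$ with $i(i-1)\le h\le i(i+1)$. Place funnels $i$ and $i+1$ side by side, with masses chosen so that $T/p=h$. Both funnels satisfy the linear relation $T=2ic-i(i+1)p$, so their union does too. Thus

$$\frac cp=\frac12+\frac12\Big(i+\frac hi\Big)\ge\frac12+\sqrt h.$$

Now replace each keyword by a path of $w$ keywords, joined by $w-1$ steps that need no ad. Original steps enter the first keyword of a path and leave from its last. This preserves $c$ and $p$ and multiplies $T$ by $w$, so $H(u)=H$.

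A walk of at most $w$ steps in the new graph contains at most one original step. If it contains the original step $e$, its count is $f(e)$, because the neighboring steps are forced. Otherwise it lies within the path of one original keyword $x$, and its count is $\nu(x)$. This holds under both $\mu$ and $\hat\mu$, so $\mu$ passes the test of order $w$. □

## 7. CONCLUSIONS

Positive carryover remains useful when users are not Markov. Given only buyer transition counts and total spends, the minimax campaigns are nested, need no user history, and come from one parametric flow. For stationary policies, the worst factor by which the fitted chain understates lost conversions is $\sqrt{H/w}$ plus a term between $\frac12$ and $1$.

Our results are theoretical and assume an exact report. We leave open the exact additive term, and the minimax policy when prices are fixed and targeting may use the user's history.
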